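# Eigenspace Restructuring Revisited: a Short Proof by Branching and Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

How does the architecture of a neural network decide which functions it learns first? For infinite-width networks in high dimensions, Xiao's eigenspace restructuring theorem gives a precise answer: the order of each kernel eigenvalue is set by a *frequency* index and a *spatial* index. In this note, we give a short proof of that theorem, for general computation graphs and for both the NNGP kernel and the NTK. We identify the spectrum with the law of one random experiment, in which particles branch down the graph and move counters placed at the inputs. One outcome of the experiment gives the lower bound, and two union bounds give the upper bound. No estimates of higher derivatives or of integrals are needed.

## 1 Introduction

Deep convolutional networks (CNNs) learn high-dimensional functions that are out of reach for multilayer perceptrons (MLPs) with the same data. In the infinite-width limit this difference becomes a question about spectra. A network is then described by its Neural Network Gaussian Process (NNGP) kernel [3] or its neural tangent kernel (NTK) [8], and eigenfunctions with larger eigenvalues are learned sooner.

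Xiao [14, Theorem 1] determined the order of these eigenvalues for networks built on directed acyclic graphs (DAGs). In input dimension $d$, a product of spherical harmonics of multi-degree $\mathbf r$ has eigenvalue of order $d^{-\mathscr S(\mathbf r)-\mathscr F(\mathbf r)}$. Here $\mathscr F$ is a weighted degree, and $\mathscr S$ is the weight of the lightest tree joining the output to the inputs involved.

The original proof is the only one we know of, and it has three stages. First, mixed derivatives of the kernel are estimated, at the origin and in the supremum norm, by a double induction on depth and degree. This is done for the NNGP kernel and then for the NTK. Second, Rodrigues' formula and integration by parts express each eigenvalue as a main term plus one error term per input node. Third, another induction on depth sums these errors.

Our proof uses none of the three stages. The contributions are as follows.

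1. We write every eigenvalue, times its multiplicity, as an expectation in one random experiment (Theorem 2). The two kernels differ only in the weight given to an outcome, so one argument covers both.
2. We estimate this expectation by exhibiting one outcome and applying two union bounds (Lemma 1). This proves the theorem in its full generality.
3. The argument needs less regularity. Supremum-norm estimates require the dual activations to have bounded higher derivatives on $[-1,1]$. We need no such bound for the NNGP kernel, and for the NTK only the first derivative, which appears in its definition.

Sec. 2 illustrates the idea, Sec. 3 defines the kernels, and Sec. 4 states the results. Sec. 5 interprets them, and Secs. 6 and 7 contain related work and a discussion. The complete proof is in Appendix A.

## 2 Motivation and a Toy Example

Take $d=p^2$, and split the input into $p$ patches of dimension $p$. Each patch feeds its own hidden node, and the $p$ hidden nodes feed the output. If $t_i$ is the correlation of two inputs on patch $i$, the NNGP kernel is
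$$
A\Big(\frac1p\sum_{i=1}^p B(t_i)\Big),\qquad A(s)=\sum_{k\ge0} a_ks^k,\quad B(s)=\sum_{k\ge1}b_ks^k,
$$
where $(a_k)$ and $(b_k)$ are probability distributions.

This is a probability generating function. A particle at the output has $k$ offspring with probability $a_k$. Each offspring picks a hidden node uniformly and reproduces there according to $(b_k)$. The coefficient of $\prod_i t_i^{r_i}$ is the probability that each patch $i$ receives $r_i$ particles. Compare two quadratic interactions.

- **Within one patch.** The cheapest way to put two particles on patch 1 is to make one correct choice and split afterwards. This has probability $a_1b_2/p$.
- **Across two patches.** Putting one particle on each of patches 1 and 2 takes two correct choices. This has probability $2a_2b_1^2/p^2$.

Both spaces of harmonics have dimension of order $p^2$. Dividing probability by dimension suggests eigenvalues of order $d^{-3/2}$ and $d^{-2}$, resp.

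This is not yet a proof, because a monomial of high degree also contributes to harmonics of low degree. We account for that effect exactly by putting a counter on each patch. An arriving particle usually raises the counter, and occasionally lowers it.

## 3 Neural Kernels on DAGs

We follow the setting of [14]. Let $\mathcal G$ be a finite DAG. In an edge $uv$, the node $u$ is the parent, and $\deg(u)$ is the number of children of $u$. The childless nodes form the set $\mathcal N_0$ of inputs. The output $o\notin\mathcal N_0$ is an ancestor of every other node.

Each input $v$ has a dimension $d_v$. The input space is $\mathcal X=\prod_{v\in\mathcal N_0}\sqrt{d_v}\,\mathbb S_{d_v-1}$, with its uniform probability measure. For $\xi,\eta\in\mathcal X$, put $t_v=\langle\xi_v,\eta_v\rangle/d_v$ and $\mathbf t=(t_v)_{v\in\mathcal N_0}$.

Each non-input node $u$ has an activation $\phi_u$ of unit Gaussian $L^2$ norm. Its dual activation [3] is
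$$
\phi_u^*(s)=\sum_{k\ge0}a_{u,k}s^k,\qquad a_{u,k}\ge0,\qquad \sum_k a_{u,k}=1,
$$
where the $a_{u,k}$ are the squared Hermite coefficients of $\phi_u$.

Write $\operatorname{avg}_v$ for the average over the children $v$ of $u$. Set $\mathscr K_v=t_v$ and $\Theta_v=0$ at the inputs, and elsewhere
$$
\mathscr K_u=\phi_u^*\big(\operatorname{avg}_v\mathscr K_v\big),\qquad
\Theta_u=\dot\phi_u^*\big(\operatorname{avg}_v\mathscr K_v\big)\,\operatorname{avg}_v\big(\mathscr K_v+\Theta_v\big).\tag{1}
$$
The NNGP kernel is $\mathscr K=\mathscr K_o$, and the NTK is $\Theta=\Theta_o$.

## 4 Main Results

We consider a sequence of graphs indexed by $d$, and suppress the index. Throughout, $d$ is sufficiently large. The relation $A\lesssim B$ means that $A$ is at most a $d$-independent constant times $B$, and $A\sim B$ means $A\lesssim B\lesssim A$.

### 4.1 Assumptions

The two assumptions are those of [14].

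**Assumption-$\mathcal G$.** There are constants $c,C>0$ and a finite set $\Lambda\subset[0,1]$ containing $0$, all independent of $d$, with the following properties. We may take $C$ to be an integer.

- (a) Each non-input $u$ has $cd^{\alpha_u}\le\deg(u)\le Cd^{\alpha_u}$ for some $\alpha_u\in\Lambda$. Its outgoing edges are given weight $\alpha_u$.
- (b) Each input $v$ has $cd^{\alpha_v}\le d_v\le Cd^{\alpha_v}$ for some positive $\alpha_v\in\Lambda$, and $\sum_v d_v=d$.
- (c) If $u$ has an input as a child, then $\alpha_u=0$ and all its children are inputs.
- (d) No node has more than $C$ parents, and no directed path has more than $C$ edges.

**Assumption-$\phi$.** For every non-input $u$, we have $a_{u,k}>0$ for all $k\ge1$. If also $u\ne o$, then $a_{u,0}=0$.

As is implicit in [14], the activations do not degenerate along the sequence. Precisely, $\inf_{d,u}a_{u,k}>0$ for each $k\geq1$ and, in statements about the NTK, $\sup_{d,u}\dot\phi_u^*(1)<\infty$. Both conditions are automatic when the activations come from a fixed finite list and the kernel is finite.

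Let $\alpha$ be the least positive element of $\Lambda$, and let $d_{\min}=\min_v d_v$. Then $d_{\min}\ge cd^\alpha$, so we may assume $d_{\min}\ge3$.

### 4.2 Spatial, Frequency and Learning Indices

Let $\mathbf 0\ne\mathbf r\in\mathbb N^{\mathcal N_0}$, and write $|\mathbf r|=\sum_v r_v$. Choose one directed path from $o$ to each node of $\operatorname{supp}\mathbf r$, and take their union. Let $\mathcal T(\mathbf r)$ be the family of subgraphs obtained in this way. The weight of a subgraph $T$ is $\pi(T)=\sum_{uv\in T}\alpha_u$.

**Definition 1 (Indices [14]).** The spatial, frequency and learning indices of $\mathbf r$ are
$$
\mathscr S(\mathbf r)=\min_{T\in\mathcal T(\mathbf r)}\pi(T),\qquad
\mathscr F(\mathbf r)=\sum_{v\in\mathcal N_0}\alpha_vr_v,\qquad
\mathscr L(\mathbf r)=\mathscr S(\mathbf r)+\mathscr F(\mathbf r).
$$

Any subgraph in which all of $\operatorname{supp}\mathbf r$ is reachable from $o$ contains a member of $\mathcal T(\mathbf r)$. Hence $\mathscr S(\mathbf r)$ is also the least weight of such a subgraph.

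Let $N(p,k)$ be the dimension of the space of degree-$k$ spherical harmonics in $p$ variables. Fix an orthonormal basis of degree-$r_v$ harmonics on each factor of $\mathcal X$. Their products are denoted by $\overline Y_{\mathbf r,\mathbf l}$, and there are $N(\mathbf r)=\prod_vN(d_v,r_v)$ of them. As $\mathbf r$ ranges over $\mathbb N^{\mathcal N_0}$, they form an orthonormal basis of $L^2(\mathcal X)$.

### 4.3 Eigenspace Restructuring

**Theorem 1 (Eigenspace Restructuring; Xiao [14]).** *Under Assumption-$\mathcal G$ and Assumption-$\phi$, let $\mathcal K=\mathscr K$ or $\Theta$. Then*
$$
\mathcal K(\xi,\eta)=\sum_{\mathbf r\in\mathbb N^{\mathcal N_0}}\lambda_{\mathcal K}(\mathbf r)\sum_{\mathbf l}\overline Y_{\mathbf r,\mathbf l}(\xi)\,\overline Y_{\mathbf r,\mathbf l}(\eta).\tag{2}
$$
*For every fixed $\rho$, uniformly over $0<|\mathbf r|\le\rho$,*
$$
\lambda_{\mathcal K}(\mathbf r)\sim d^{-\mathscr L(\mathbf r)}.
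$$

We derive this from an experiment with two stages. Every random choice in it uses fresh, independent randomness.

**Branching.** Start with one particle at $o$. A particle at a non-input node $u$ is replaced by $k$ offspring with probability $a_{u,k}$. Each offspring jumps to a uniformly chosen child of $u$. Particles stop at the inputs. Let $Z_v$ be the number that stop at $v$, and let $J$ be the total number of jumps.

**Counting.** At each input $v$, a counter starts at level $0$ and takes $Z_v$ steps. From level $k$ it moves down by one with probability
$$
q_v(k)=\frac{k}{2k+d_v-2}\le\min\Big\{\frac12,\frac{k}{d_{\min}}\Big\},\tag{3}
$$
and otherwise moves up by one. Let $R_v$ be its final level. Note that $0\le R_v\le Z_v$.

Give an outcome the weight $W=1$ if $\mathcal K=\mathscr K$, and $W=J$ if $\mathcal K=\Theta$. We write $\mathbb E[W;A]$ for $\mathbb E[W\mathbf 1_A]$. In both cases
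$$
\mathbb E W\lesssim1.\tag{4}
$$
Indeed, for the NTK the mean offspring numbers $\dot\phi_u^*(1)$ are bounded by a constant $B$, so $\mathbb EJ\le B+B^2+\dots+B^C$.

**Theorem 2 (Exact Eigenvalues).** *Under the same assumptions, Eq. (2) holds, with uniform convergence, for*
$$
\lambda_{\mathcal K}(\mathbf r)=\frac{\mathbb E[W;\mathbf R=\mathbf r]}{N(\mathbf r)}.
$$

### 4.4 Remarks

1. **Paths are directed.** Definition 1 uses paths running from the output to the inputs, as does the proof in [14]. Direction makes no difference when $\mathcal G$ is a tree, but it is necessary in general. In Sec. 2, let hidden node $i$ read patches $i$ and $i+1$, cyclically. Ignoring direction would connect all patches at no cost. Each of the $\binom p2$ pairs of patches would then carry $p^2$ eigenvalues of order $p^{-3}$. This is impossible, since $\mathscr K$ has trace $1$.

2. **Non-degeneracy is needed.** If $a_{o,0}=1-e^{-d}$, every NNGP eigenvalue with $\mathbf r\neq\mathbf 0$ is at most $e^{-d}$. If some $\dot\phi_u^*(1)$ is infinite, the NTK is infinite on the diagonal.

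3. **Two supplements.** Several examples in [14] use a linear output, which falls outside Assumption-$\phi$. Appendix B covers that case. It also identifies the leading constant in Theorem 1.

## 5 Interpretation of the Main Results

**Frequency is a dimension.** The denominator in Theorem 2 has order $d^{\mathscr F(\mathbf r)}$. It counts the eigenfunctions that share the spectral mass of $\mathbf r$.

**Space is a probability.** A particle leaving $u$ takes a prescribed edge with probability of order $d^{-\alpha_u}$. Inputs that share part of a route can be served by one particle that splits later, so each shared edge is paid for once. This is why the cost is the weight of a tree.

**The NTK is a size-biased NNGP kernel.** It weights each outcome by its number of jumps. For bounded $|\mathbf r|$, outcomes with boundedly many jumps dominate. The weight therefore changes constants but not exponents.

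## 6 Additional Related Work

Theorem 1, its setting and the three indices are due to Xiao [14]. The branching stage is the recursive sampler that Daniely, Frostig, Gupta and Singer [4] use to construct random features on a DAG. Liang and Tran-Bach [10] identify the NNGP kernel of an MLP with a Galton–Watson generating function, and give formulas for its eigenvalues. These two papers are the closest to ours in method.

Reading a three-term recurrence as a birth–death chain is classical; see Karlin and McGregor [9]. Ghorbani et al. [7] apply the Gegenbauer recurrence to two-layer tangent kernels. Obtaining the NTK by differentiating in a scale parameter is an instance of the chain rule, and related identities for power series appear in [11, 13].

Formulas that turn Taylor coefficients into eigenvalues are given by Azevedo and Menegatto [1] on the sphere, and by Scetbon and Harchaoui [12] and Geifman et al. [6] on products of spheres. The last of these also relates eigenvalues to path counts. Both [6] and Cagnetta, Favero and Wyart [2] study deep CNNs with fixed dimension and growing frequency, which is a different limit from that of Theorem 1.

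What we add is the combination of the two stages into one experiment for both kernels, and the direct estimate in Lemma 1.

## 7 Discussion and Conclusion

Eigenspace restructuring reduces to estimating the probability that a branching process reaches a prescribed set of inputs. All contributions are nonnegative, so the lower bound needs no error term. The upper bound ignores where the remaining particles go, so it needs no summation over the growing set of inputs.

We have addressed only the spectral theorem. The learning and generalization results of [14] take it as an input, and their derivations from it are unchanged.

## Appendix A. Proof of the Eigenspace Restructuring Theorem

We first estimate the experiment, and then connect it to the kernels.

### A.1 The Key Lemma

**Lemma 1.** *Uniformly over $0<|\mathbf r|\le\rho$, we have $\mathbb E[W;\mathbf R=\mathbf r]\sim d^{-\mathscr S(\mathbf r)}$.*

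*Proof.* Tracing a path upward from an input involves at most $C$ choices, each among at most $C$ parents. So $\mathcal T(\mathbf r)$ has at most $C^{C\rho}$ members, each with at most $C\rho$ edges. In particular, $\mathscr S(\mathbf r)\le C\rho$. Fix the constants
$$
\ell=\lceil (C\rho+1)/\alpha\rceil,\qquad m=\lceil\rho\rceil+2\ell,\qquad M=Cm.
$$

**Lower bound.** Among the members of $\mathcal T(\mathbf r)$ of least weight, take $T$ with the fewest edges. No node has two incoming edges in $T$, since one could be deleted without affecting reachability from $o$. Thus $T$ is a tree whose leaves are $\operatorname{supp}\mathbf r$.

Consider the following branching outcome. At each non-input node $u$ of $T$, a single particle sends one offspring to each non-input child in $T$, and $r_v$ offspring to each input child $v$ in $T$. It has no other offspring. Its number of offspring $k_u$ lies between $1$ and $\rho$, so this outcome has probability at least
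$$
\prod_u a_{u,k_u}\deg(u)^{-k_u}\gtrsim d^{-\sum_u\alpha_uk_u}=d^{-\pi(T)}=d^{-\mathscr S(\mathbf r)}.
$$
The first equality holds because only edges into inputs are crossed more than once, and these have weight $0$ by (c).

On this outcome, $\mathbf Z=\mathbf r$ and $W\ge1$. By (3), all counter steps go up with conditional probability at least $2^{-\rho}$, and then $\mathbf R=\mathbf r$. This proves the lower bound.

**Upper bound, few jumps.** If $\mathbf Z\ge\mathbf r$, every node of $\operatorname{supp}\mathbf r$ has been reached. The edges crossed therefore contain some $T\in\mathcal T(\mathbf r)$.

Reveal the jumps one at a time, generation by generation. Given the past, the next jump crosses a specified edge $uv$ with probability at most $1/\deg(u)$. There are at most $M^{C\rho}$ ways to assign distinct times in $\{1,\dots,M\}$ to the edges of $T$. A union bound over $T$ and these assignments gives
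$$
\mathbb P(\mathbf Z\ge\mathbf r,\ J\le M)\le\sum_{T\in\mathcal T(\mathbf r)}M^{C\rho}\prod_{uv\in T}\frac1{\deg(u)}\lesssim d^{-\mathscr S(\mathbf r)}.\tag{5}
$$
Now $\mathbf R=\mathbf r$ implies $\mathbf Z\ge\mathbf r$, and $J\le M$ implies $W\le M$. Hence $\mathbb E[W;\mathbf R=\mathbf r,\ J\le M]\lesssim d^{-\mathscr S(\mathbf r)}$.

**Upper bound, many jumps.** Condition on a branching outcome with $J>M$. Since $a_{u,0}=0$ for $u\neq o$, every jump lies on the ancestral path of a particle that stops at an input. Each such path has at most $C$ jumps. Thus $J\le C|\mathbf Z|$, and so $|\mathbf Z|>m$.

Perform the $|\mathbf Z|$ counter steps in a fixed order, and look at the last $m$. If $\mathbf R=\mathbf r$, no counter exceeds $\rho+m$ during these steps. Moreover, at least $\ell$ of them go down. Otherwise the sum of the counters, which is nonnegative, would increase by more than $m-2\ell\ge|\mathbf r|$.

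Given the past, a step is a descent from a level at most $\rho+m$ with probability at most $(\rho+m)/d_{\min}$, by (3). A union bound over the positions of $\ell$ such descents gives
$$
\mathbb P(\mathbf R=\mathbf r\mid\text{branching})\le\binom m\ell\Big(\frac{\rho+m}{d_{\min}}\Big)^{\ell}\lesssim d^{-\alpha\ell}\le d^{-\mathscr S(\mathbf r)-1}.
$$
The weight $W$ depends only on the branching stage, so (4) yields
$$
\mathbb E[W;\mathbf R=\mathbf r,\ J>M]\lesssim d^{-\mathscr S(\mathbf r)-1}.\tag{6}
$$
Adding the two upper bounds completes the proof. $\square$

### A.2 Legendre Polynomials and the Proofs of the Theorems

Let $P_k^{(p)}$ be the Legendre (Gegenbauer) polynomial of degree $k$ in dimension $p\ge3$, normalized by $P_k^{(p)}(1)=1$. It satisfies $|P_k^{(p)}|\le1$ on $[-1,1]$. We use three textbook facts [5, Ch. 4].

**Recurrence.** With the last term absent for $k=0$,
$$
tP_k^{(p)}(t)=\frac{k+p-2}{2k+p-2}P_{k+1}^{(p)}(t)+\frac{k}{2k+p-2}P_{k-1}^{(p)}(t).\tag{7}
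$$

**Addition theorem.** If $(\overline Y_{k,l})_l$ is an orthonormal basis of the degree-$k$ harmonics on $\sqrt p\,\mathbb S_{p-1}$, then
$$
P_k^{(p)}\big(\langle x,y\rangle/p\big)=\frac1{N(p,k)}\sum_l\overline Y_{k,l}(x)\overline Y_{k,l}(y).\tag{8}
$$

**Dimension.** We have $N(p,0)=1$ and, for fixed $k\ge1$,
$$
N(p,k)=\frac{2k+p-2}{k}\binom{p+k-3}{k-1}=\big(1+O(1/p)\big)\frac{p^k}{k!}.\tag{9}
$$

*Proof of Theorem 2.* For $s\in[0,1]$, let $F_u(s)=\mathbb E_u[s^J\mathbf t^{\mathbf Z}]$, where the branching starts at $u$ and $\mathbf t^{\mathbf Z}=\prod_vt_v^{Z_v}$. At an input, $F_v(s)=t_v$. At any other node, conditioning on the first generation gives
$$
F_u(s)=\phi_u^*\big(s\operatorname{avg}_vF_v(s)\big).
$$
Setting $s=1$ gives the first recursion in (1), so $F_u(1)=\mathscr K_u$.

For the NTK, each $\phi_u^*$ is $C^1$ on $[-1,1]$, because $\sum_kka_{u,k}<\infty$. Taking the left derivative at $s=1$ gives the second recursion in (1), so $F_u'(1)=\Theta_u$. By (4), we may differentiate under the expectation. For both kernels, therefore,
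$$
\mathcal K(\mathbf t)=\mathbb E\big[W\,\mathbf t^{\mathbf Z}\big].\tag{10}
$$

By (3) and (7), each step of the counter at $v$ multiplies the expectation of $P^{(d_v)}_{\text{level}}(t_v)$ by $t_v$. This expectation starts at $P_0=1$, and the counters are independent given the branching. With $P_{\mathbf r}(\mathbf t)=\prod_vP^{(d_v)}_{r_v}(t_v)$, we obtain $\mathbb E[P_{\mathbf R}(\mathbf t)\mid\text{branching}]=\mathbf t^{\mathbf Z}$. Hence
$$
\mathcal K(\mathbf t)=\mathbb E\big[W P_{\mathbf R}(\mathbf t)\big]=\sum_{\mathbf r}\mathbb E[W;\mathbf R=\mathbf r]\,P_{\mathbf r}(\mathbf t).
$$
The series converges uniformly, by (4) and $|P_{\mathbf r}|\le1$. Applying (8) to each factor of $P_{\mathbf r}$ gives (2) with the stated eigenvalues. $\square$

*Proof of Theorem 1.* At most $\rho$ coordinates of $\mathbf r$ are nonzero, so (9) and (b) give $N(\mathbf r)\sim d^{\mathscr F(\mathbf r)}$. By Theorem 2 and Lemma 1,
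$$
\lambda_{\mathcal K}(\mathbf r)=\frac{\mathbb E[W;\mathbf R=\mathbf r]}{N(\mathbf r)}\sim d^{-\mathscr S(\mathbf r)-\mathscr F(\mathbf r)}=d^{-\mathscr L(\mathbf r)}.\qquad\square
$$

## Appendix B. Two Supplements

Neither supplement is needed for Theorem 1.

### B.1 Linear Readout

Suppose that $\phi_o$ is the identity and that no child of $o$ is an input. The first particle then has exactly one offspring, and the proof of Theorem 2 is unchanged. Let $\mathcal T_1(\mathbf r)$ consist of the members of $\mathcal T(\mathbf r)$ with a single edge at $o$. This family is nonempty exactly when $\operatorname{supp}\mathbf r$ has a common hidden ancestor, which is the *learnability* condition of [14].

If $\mathcal T_1(\mathbf r)$ is empty, then $\mathbf Z\ge\mathbf r$ is impossible, and $\lambda_{\mathcal K}(\mathbf r)=0$. Otherwise, the proof of Lemma 1 applies with $\mathcal T_1$ in place of $\mathcal T$. The outcome in the lower bound has $k_o=1$, and in the upper bound only one edge at $o$ is ever crossed. Thus
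$$
\lambda_{\mathcal K}(\mathbf r)\sim d^{-\mathscr F(\mathbf r)-\min_{T\in\mathcal T_1(\mathbf r)}\pi(T)}.
$$
When $\mathcal G$ is a tree, as for the MLPs and CNNs of [14], $\mathcal T(\mathbf r)$ has only one member. The eigenvalue then has order $d^{-\mathscr L(\mathbf r)}$ for every learnable $\mathbf r$.

### B.2 The Leading Constant

Under the assumptions of Theorem 1, uniformly over $0<|\mathbf r|\le\rho$,
$$
\lambda_{\mathcal K}(\mathbf r)=\big(1+O(1/d_{\min})\big)\,\partial_{\mathbf t}^{\mathbf r}\mathcal K(\mathbf 0)\prod_vd_v^{-r_v}.
$$

To see this, put $b=\mathbb E[W;\mathbf Z=\mathbf r]$. By (10), $b=\partial_{\mathbf t}^{\mathbf r}\mathcal K(\mathbf 0)/\prod_vr_v!$. The outcome used in the lower bound of Lemma 1 shows that $b\gtrsim d^{-\mathscr S(\mathbf r)}$.

By (3), outcomes with $\mathbf Z=\mathbf r$ contribute $(1+O(1/d_{\min}))\,b$ to $\mathbb E[W;\mathbf R=\mathbf r]$. Every other outcome with $\mathbf R=\mathbf r$ involves a descent. When $J\le M$ there are at most $M$ counter steps, so a descent has conditional probability at most $M^2/d_{\min}$. By (5), (6) and $d_{\min}\le d$, these other outcomes contribute $O(d^{-\mathscr S(\mathbf r)}/d_{\min})=O(b/d_{\min})$ in total. Dividing by $N(\mathbf r)$ and using (9) proves the formula. $\square$
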